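\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\Ent{\operatorname{Ent}}

\begin{document}

\title{A sharp H\"older threshold for infinite horizon forward-backward stochastic differential equations with delay and nondegenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite horizon forward-backward systems with delay under feedback control. The forward equation is driven by Brownian motion, does not involve the backward variables, and has bounded coefficients and uniformly nondegenerate volatility. The driver is Lipschitz in $(y,z)$, bounded at the origin and discounted. We prove existence and uniqueness in law when the volatility is $\frac12$-H\"older in the past segment, and we show that uniqueness can fail for every smaller exponent. For long run behaviour the threshold is the same, but the endpoint falls on the other side. We construct well-posed scalar equations with a confining drift which remember their initial value forever. One is autonomous and H\"older of every order below $\frac12$; the other is time-periodic and $\frac12$-H\"older. As an application, we give a recursive utility problem, with data Lipschitz in the state and strongly concave in the control, whose unique optimal trajectory has a long run law that depends on the initial value.
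\end{abstract}

\textsf{[2020]MSC: 60H10; 34K50; 93E20; 60G44; 37A25}

\section{Introduction}

Agram and \O ksendal \cite{AO} proved maximum principles for an infinite horizon system made of a forward equation with delay and a backward equation for a recursive utility. Related maximum principles can be found in \cite{AHOP} and \cite{Ha}. The results of \cite{AO} presuppose that the controlled system can be solved, and a general existence and uniqueness theorem is left there as an open problem.

For open-loop controls and Lipschitz coefficients the forward equation is classical, and discounted backward equations are covered by \cite{BH}, \cite{R}. Coupled delayed systems with Lipschitz coefficients are treated on a finite horizon in \cite{ACD}, \cite{X}. Feedback controls are harder, because the maximizer of a Hamiltonian is seldom Lipschitz. The feedback synthesis of \cite{FS} assumes that the closed-loop equation is solvable and leaves the volatility uncontrolled, while \cite{FSW} assumes a Lipschitz maximizer.

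Without delay, nondegenerate noise removes this difficulty. A continuous volatility gives uniqueness in law \cite{SV}. Moreover, the Krylov--Safonov estimate \cite{KrS} makes expected payoffs continuous in the initial state, uniformly in time, even for measurable coefficients. Much less is known about regularization by ellipticity for path-dependent equations; see \cite{BLT}.

With delay, Hairer, Mattingly and Scheutzow \cite{HMS} proved uniqueness of the invariant measure under Lipschitz-type conditions. The best general result known to us is that of Kulik and Scheutzow \cite{KS}. They obtain weak uniqueness, and ergodicity under a Lyapunov condition, when the drift satisfies a H\"older-type condition and the volatility is H\"older of order $\beta>\frac12$ in the supremum norm of the segment.

We settle the exact exponent for bounded, uniformly nondegenerate coefficients.

\begin{itemize}
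\item Existence and uniqueness in law hold at the endpoint $\beta=\frac12$, in every dimension, for every H\"older constant and every bounded measurable drift (Theorem \ref{main}).

\item Uniqueness in law fails for a scalar autonomous equation whose volatility is H\"older of every order $\beta<\frac12$ (Theorem \ref{nonunique}). So the Stroock--Varadhan theorem does not extend to equations with delay.

\item Continuity in the initial segment, uniformly in time, holds for $\beta$-H\"older coefficients with $\beta>\frac12$ (Corollary \ref{uniform}, essentially due to \cite{KS}). It fails at $\beta=\frac12$ for a time-periodic equation. Below $\frac12$ it fails for an autonomous equation which has pathwise unique solutions and two stationary laws (Theorem \ref{memory}).
\end{itemize}

The endpoint is the natural case in control. The maximizers of functions which are Lipschitz in the state and strongly concave in a scalar control are exactly the $\frac12$-H\"older feedbacks; see Section 5.

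The positive result starts from the generalized coupling method of \cite{HMS} and \cite{KS}. At $\beta=\frac12$ the entropy cost of the coupling no longer tends to zero. We keep it bounded by means of a singular confining drift, and then use the Jacod--Yor theorem on extremal solutions. In the counterexamples a sign is passed from fine to coarse spatial scales of the occupation measure. The idea of producing non-uniqueness by a cascade of scales goes back, in other settings, to Bramson and Kalikow \cite{BK} and Nadirashvili \cite{N}. At the endpoint the transmission errors are no longer summable, and we correct them with the cellular automaton of G\'acs \cite{G}.

We do not treat jumps, or forward coefficients depending on the backward variables. Our counterexamples use infinitely many moving averages of the state, so we claim no sharpness within the smaller class of \cite{AO}, which has one point delay and one moving average. We do not know whether an \emph{autonomous} $\frac12$-H\"older volatility can give two stationary laws with the drift used here.

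\section{Setting of the problem}

Fix $\delta>0$ and let $\C=C([-\delta,0];\R^d)$ with the supremum norm $\|\cdot\|$. The segment $X_t\in\C$ of a path $X$ is given by $X_t(s)=X(t+s)$. Matrices carry the Euclidean norm. We think of a feedback control $u(t,X_t)$ as already inserted into the coefficients, and consider the following system, where $B$ is a $d$-dimensional Brownian motion.

\bigskip

FORWARD EQUATION:
\begin{equation}
dX(t)=b(t,X_t)\,dt+\sigma(t,X_t)\,dB(t),\quad t\ge0;\qquad X_0=\varphi\in\C. \label{F}
\end{equation}

BACKWARD EQUATION:
\begin{equation}
Y(t)=Y(T)+\int_t^T g(s,X_s,Y(s),Z(s))\,ds-\int_t^T Z(s)\,dB(s),\quad 0\le t\le T<\infty. \label{B}
\end{equation}

The coefficients $b,\sigma,g$ are Borel, with values in $\R^d$, $\R^{d\times d}$ and $\R$. We use the following conditions, with constants $L,\alpha>0$ and $\beta\in(0,1]$.

\begin{description}
\item[$(H_1)$] (Nondegeneracy) $\sigma$ is invertible and $|b|+|\sigma|+|\sigma^{-1}|\le L$.

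\item[$(H_2)$] (H\"older continuity of order $\beta$) $|\sigma(t,\varphi)-\sigma(t,\psi)|\le L\|\varphi-\psi\|^\beta$.

\item[$(H_3)$] (Discounting) $|g(t,\varphi,0,0)|\le L$, the function $g$ is $L$-Lipschitz in $(y,z)$, and
\[
(y-y')\big(g(t,\varphi,y,z)-g(t,\varphi,y',z)\big)\le-\alpha(y-y')^2.
\]
\end{description}

A \emph{solution} consists of a filtered probability space with a Brownian motion $B$, continuous adapted processes $X,Y$ with $Y$ bounded, and a progressive process $Z$ with locally square integrable paths, such that (\ref{F})--(\ref{B}) hold. \emph{Uniqueness in law} refers to $(B,X,Y,\int_0^\cdot Z\,ds)$.

We record two standard facts. First, suppose that $b$ and $\sigma$ are bounded and both satisfy the inequality in $(H_2)$. For each entry $f$ of $b$ or $\sigma$, put
\[
f_\varepsilon(t,\varphi)=\inf_{\psi\in\C}\{f(t,\psi)+L\varepsilon^{\beta-1}\|\varphi-\psi\|\}.
\]
Then $f_\varepsilon$ is bounded, Borel and Lipschitz in $\varphi$, and $|f_\varepsilon-f|\le L\varepsilon^\beta$. Let $\Pi^\varepsilon_\varphi$ be the law of the unique solution of (\ref{F}) with coefficients $b_\varepsilon,\sigma_\varepsilon$. These laws are tight. By the martingale problem, their limit points as $\varepsilon\to0$ are laws of solutions of (\ref{F}). In the same way, the set $\mathcal S(\varphi)$ of all solution laws, on $[-\delta,T]$ or on $[-\delta,\infty)$, is nonempty, convex and weakly compact, and limits of solution laws with converging initial segments are solution laws.

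The second fact is the following; see \cite{JY} or \cite[Theorem III.4.29]{JS}. Note that $B=\int\sigma^{-1}(dX-b\,dt)$ is a functional of $X$.

\begin{theorem}[Jacod--Yor]\label{JY}
Assume $(H_1)$ and let $\Pi$ be an extreme point of $\mathcal S(\varphi)$. Then no other element of $\mathcal S(\varphi)$ is absolutely continuous with respect to $\Pi$. Moreover, $\Pi$ has the representation property: in the augmented natural filtration of $X$, every local martingale is a constant plus a stochastic integral with respect to $B$.
\end{theorem}

\section{Sufficient conditions for existence and uniqueness}

\begin{theorem}\label{main}
Assume $(H_1)$, $(H_2)$ with $\beta=\frac12$, and $(H_3)$. Then for every $\varphi\in\C$ the system (\ref{F})--(\ref{B}) has a solution, which is unique in law. The pair $(Y,Z)$ is adapted to the augmented natural filtration of $X$.
\end{theorem}

The main step is to show that an arbitrary weak solution can be made to follow a solution of the Lipschitz equation at a bounded cost. We write $\Ent(Q|P)=E^Q[\log(dQ/dP)]$.

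\begin{lemma}\label{track}
Assume $(H_1)$, and let both $b$ and $\sigma$ satisfy the inequality in $(H_2)$ with $\beta\in[\frac12,1]$. Let $T>0$, $r_0\in(0,1]$, $0<\varepsilon\le r_0e^{-T}$ and $\|\varphi-\psi\|\le r_0/2$. Let $X$ be any solution of (\ref{F}) on $[0,T]$ with $X_0=\psi$, under a probability $P$. Then the same space carries a probability $Q\sim P$ and a process $\tilde X$, with law $\Pi^\varepsilon_\varphi$ under $Q$, such that
\begin{equation}
Q\Big(\sup_{[-\delta,T]}|\tilde X-X|>r_0\Big)\le\varepsilon,\qquad
\Ent(Q|P)\le Cr_0^{4\beta-2}\Big(1+\int_0^Te^{-(4\beta-2)t}dt\Big). \label{ent}
\end{equation}
The constant $C$ depends only on $L,d,\delta$.
\end{lemma}

\begin{proof}
Put $r(t)=r_0e^{-t}$ and $C_1=L(d+e^\delta)$, and fix an integer $m\ge2$. We write
\[
D=\tilde X-X,\qquad \xi=D/r,\qquad \tau=T\wedge\inf\{t\ge0:1-|\xi(t)|^2\le 1/m\}.
\]
Define $\tilde X$ by $\tilde X_0=\varphi$ and
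\[
d\tilde X(t)=b_\varepsilon(t,\tilde X_t)\,dt+\sigma_\varepsilon(t,\tilde X_t)\big(dB(t)-\theta(t)\,dt\big),
\]
where $\theta=0$ after $\tau$ and, up to time $\tau$,
\[
\sigma(t,X_t)\theta=b_\varepsilon(t,\tilde X_t)-b(t,X_t)+D+2C_1^2\,r^{2\beta-1}\frac{\xi}{1-|\xi|^2}.
\]
Both before and after $\tau$, this is an equation for $\tilde X$ with bounded, random, Lipschitz coefficients. So it has a unique adapted solution, and $\theta$ is bounded. Let $dQ/dP$ be the stochastic exponential of $\int\theta\,dB$ at time $T$. Then $W=B-\int\theta\,dt$ is a $Q$-Brownian motion, and hence $\tilde X$ has law $\Pi^\varepsilon_\varphi$ under $Q$.

For $t\le\tau$ we have $\|D_t\|\le e^\delta r(t)$ and $\varepsilon\le r(t)$. Therefore
\[
\Delta:=\sigma_\varepsilon(t,\tilde X_t)-\sigma(t,X_t)\quad\text{satisfies}\quad|\Delta|\le C_1r^\beta,
\]
and the difference of the drifts obeys the same bound. Since $dX=(b+\sigma\theta)dt+\sigma\,dW$, the choice of $\theta$ gives
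\[
d\xi=-2C_1^2\,r^{2\beta-2}\frac{\xi}{1-|\xi|^2}\,dt+\frac{\Delta}{r}\,dW,\qquad t\le\tau.
\]

Let $\Lambda=-\log(1-|\xi|^2)\ge0$ and $v=|\xi|^2/(1-|\xi|^2)^2$. We have $(1-|\xi|^2)^{-1}\le1+v$. By It\^o's formula, the $Q$-drift of $\Lambda$ is at most
\begin{equation}
C_1^2r^{2\beta-2}\Big(-4v+\frac1{1-|\xi|^2}+2v\Big)\le C_1^2r^{2\beta-2}(1-v). \label{drift}
\end{equation}
All integrands are bounded up to $\tau$, and $\Lambda(0)\le1$. Hence
\[
Q(\tau<T)\log m\le E^Q[\Lambda(\tau)]\le1+C_1^2\int_0^Tr^{2\beta-2}dt.
\]
For large $m$ this gives the first inequality in (\ref{ent}).

Next apply (\ref{drift}) to $r^{2\beta}\Lambda$. As $r$ decreases and $\Lambda\ge0$, we get
\[
C_1^2\,E^Q\Big[\int_0^\tau r^{4\beta-2}v\,dt\Big]\le r_0^{2\beta}+C_1^2\int_0^Tr^{4\beta-2}dt,
\]
whatever the value of $m$. Since $r\le1$ and $4\beta-2\le2\beta\le2$, we have $|\theta|^2\le Cr^{4\beta-2}(1+v)$. The second inequality now follows from $\Ent(Q|P)=\frac12E^Q[\int_0^\tau|\theta|^2dt]$.
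\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the forward equation with $b=0$.} Fix $T$ and work on $[-\delta,T]$. Choose $\varepsilon_k\to0$, with $\varepsilon_k\le e^{-T}$, such that $\Pi^{\varepsilon_k}_\varphi$ converges to some $\Pi^*\in\mathcal S(\varphi)$.

Let $\Pi\in\mathcal S(\varphi)$ be arbitrary. Apply Lemma \ref{track} to a solution with law $\Pi$, taking $\psi=\varphi$, $\beta=\frac12$, $\varepsilon=\varepsilon_k$ and $r_0=e^T\varepsilon_k$. Let $\mu_k$ be the law of $X$ under the resulting measure $Q$. By (\ref{ent}),
\[
\mu_k\to\Pi^*\ \text{ weakly},\qquad \Ent(\mu_k|\Pi)\le C(1+T).
\]
Relative entropy is weakly lower semicontinuous, so $\Ent(\Pi^*|\Pi)<\infty$. Thus $\Pi^*\ll\Pi$ for \emph{every} $\Pi\in\mathcal S(\varphi)$. By Theorem \ref{JY}, every extreme point of $\mathcal S(\varphi)$ equals $\Pi^*$. The Krein--Milman theorem gives $\mathcal S(\varphi)=\{\Pi^*\}$.

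\emph{Step 2: general $b$.} The function $\sigma^{-1}b$ is bounded, so Girsanov's theorem gives a bijection between the solution laws on $[-\delta,T]$ with and without the drift. Hence there is exactly one such law for each $T$. These laws are consistent and define the unique solution law on $[-\delta,\infty)$. Being unique, it is extreme, and so it has the representation property.

\emph{Step 3: the backward equation.} We follow \cite{BH} and \cite{R}. The difference of two solutions on $[0,T]$ with bounded first components solves a linear equation. By $(H_3)$, its $y$-coefficient is at most $-\alpha$ and its $z$-coefficient is bounded. Girsanov's theorem then gives
\begin{equation}
|Y(t)-Y'(t)|\le e^{-\alpha(T-t)}\|Y(T)-Y'(T)\|_{L^\infty}. \label{lin}
\end{equation}
This is valid in any filtration in which $B$ is a Brownian motion. Letting $T\to\infty$, we see that (\ref{B}) has at most one solution.

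By the representation property, the equation on $[0,m]$ with terminal value $0$ has a square integrable solution $(Y^m,Z^m)$ in the filtration of $X$. The same linearization gives $|Y^m|\le L/\alpha$. By (\ref{lin}), $Y^m$ converges uniformly on each $[0,T]\times\Omega$. By the usual energy estimate, $Z^m$ converges in $L^2([0,T]\times\Omega)$. The limit solves (\ref{B}).

In any solution of the system, the pair $(Y,Z)$ therefore coincides with this functional of $X$. Since the law of $X$ is unique, the proof is complete.
\end{proof}

Above the endpoint, the cost in (\ref{ent}) stays small on the whole half-line. This gives the following estimate of the type proved in \cite{KS}.

\begin{corollary}\label{uniform}
Assume $(H_1)$, and let $b$ and $\sigma$ satisfy the inequality in $(H_2)$ with $\beta>\frac12$. Let $f(t,\varphi)$ be bounded, Borel and Lipschitz in $\varphi$, uniformly in $t$. Then
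\begin{equation}
\sup_{t\ge0}\big|E^\varphi[f(t,X_t)]-E^\psi[f(t,X_t)]\big|\le C\|\varphi-\psi\|^{2\beta-1},\qquad\varphi,\psi\in\C. \label{equi}
\end{equation}
In particular, for $g=-\alpha y+f$ the normalized utility $\alpha Y(0)$ is H\"older in the initial segment, uniformly in $\alpha>0$.
\end{corollary}

\begin{proof}
We may assume that $0<r_0:=2\|\varphi-\psi\|\le1$. Lemma \ref{track} with $T>t$ and Pinsker's inequality give
\[
\big|E^Q[f(t,\tilde X_t)]-E^P[f(t,X_t)]\big|\le C(r_0+\varepsilon+r_0^{2\beta-1}),
\]
with $C$ independent of $T$. As $\varepsilon\to0$, the laws $\Pi^\varepsilon_\varphi$ converge to the unique solution law, and (\ref{equi}) follows. For the last assertion, use $Y(0)=\int_0^\infty e^{-\alpha t}E[f(t,X_t)]dt$.
\end{proof}

\section{Necessity of the conditions on the H\"older exponent}

In this section $d=1$, $\delta=3$ and $b(t,\varphi)=-\tanh\varphi(0)$. Other delays are obtained by Brownian scaling. All our volatilities have the form
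\begin{equation}
\sigma(t,\varphi)=\Big(1+\sum_jw_j(t,\varphi)\sin(k_j\varphi(0))\Big)^{-1/2}, \label{form}
\end{equation}
where
\begin{equation}
k_j\ge1,\qquad k_{j+1}\ge5k_j,\qquad|w_j|\le\omega_j,\qquad\sum_j\omega_j\le\tfrac15. \label{lac}
\end{equation}
Thus $a:=\sigma^2\in[\frac56,\frac54]$ and $(H_1)$ holds. Along a solution we abbreviate $w_j(t)=w_j(t,X_t)$ and $a(t)=a(t,X_t)$. We also put $\chi(x)=\max(-1,\min(x,1))$.

\subsection{An averaging lemma}

A diffusion spends more time where its volatility is low. For this reason the amplitude $w_j$ can be read from the time average of $\sin(k_jX)$, with an error of order $1/k_j$. Fix $t_0\ge0$ and put
\[
e_j(t)=\int_{t_0}^t\Big(\sin(k_jX(s))-\tfrac12w_j(s)a(s)\Big)ds,\qquad t_0\le t\le t_0+1.
\]

\begin{lemma}\label{read}
Let $X$ solve (\ref{F}) with $\sigma$ as in (\ref{form})--(\ref{lac}).
\begin{description}
\item[$(i)$] Suppose that each $w_i(\cdot)$ is $k_i$-Lipschitz on $[t_0,t_0+1)$. Then for all $j$ and all $\lambda\ge34$,
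\[
P\Big(\sup_t k_j|e_j(t)|\ge\lambda\ \Big|\ \F_{t_0}\Big)\le2e^{-\lambda^2/64}.
\]

\item[$(ii)$] Suppose that each $w_i(\cdot)$ is constant on $[t_0,t_0+1)$. Then for every finite set $S$ of indices,
\[
P\big(k_j|e_j(t_0+1)|\ge\lambda\ \text{ for all }j\in S\ \big|\ \F_{t_0}\big)\le\epsilon(\lambda)^{|S|},
\]
where $\epsilon$ is a universal function with $\epsilon(\lambda)\to0$ as $\lambda\to\infty$.
\end{description}
\end{lemma}

\begin{proof}
$(i)$ We use a corrector, as in periodic homogenization. Multiplying the identity $1=a(1+\sum_iw_i\sin(k_iX))$ by $\sin(k_jX)$, we find $e_j(t)=\int_{t_0}^ta(s)f_j(s,X(s))ds$, where
\[
f_j(t,x)=\sin(k_jx)+\tfrac12\sum_{i\ne j}w_i(t)\cos((k_j-k_i)x)-\tfrac12\sum_iw_i(t)\cos((k_j+k_i)x).
\]
The frequencies attached to $w_i$ have modulus at least $\frac45\max(k_i,k_j)$. Define $F_j$ by dividing each term of $f_j$ by minus the square of its frequency. Then $\partial_x^2F_j=f_j$, and (\ref{lac}) gives
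\[
|F_j|\le\frac2{k_j^2},\quad|\partial_xF_j|\le\frac5{4k_j},\quad|f_j|\le\frac65,\quad
|\partial_tF_j|\le\frac{25}{16}\sum_i\frac{k_i}{\max(k_i,k_j)^2}\le\frac3{k_j}.
\]
Apply It\^o's formula to the partial sums of $F_j(t,X(t))$ and pass to the limit. Since $|b|\le1$, we obtain
\begin{equation}
|k_je_j+2M_j|\le17,\qquad\text{where }\ M_j=\int_{t_0}^\cdot h_j(s,X(s))\sqrt{a(s)}\,dB(s),\quad h_j=k_j\partial_xF_j. \label{mart}
\end{equation}
For $\lambda\ge34$, the inequality $k_j|e_j|\ge\lambda$ thus forces $|M_j|\ge\lambda/4$. Since $\langle M_j\rangle\le2$, the exponential martingale inequality proves $(i)$.

$(ii)$ We condition on $\F_{t_0}$, so that the $h_j$ are fixed functions of $x$. We have $|h_j|\le\frac54$ and $|h_j'|\le\frac65k_j$, and $h_j$ has a primitive bounded by $2/k_j$. For $i<j$ and any bounded interval $I$, integration by parts gives
\[
\Big|\int_Ih_ih_j\,dx\Big|\le\frac5{k_j}+3|I|\frac{k_i}{k_j}.
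\]
Fix signs and put $G=\sum_{j\in S}\pm h_j$ and $M=\sum_{j\in S}\pm M_j$. The $l$-th smallest frequency in $S$ is at least $5^{l-1}$. Summing over pairs, we find a universal $C_0$ such that
\[
\int_IG^2dx\le C_0(|S||I|+1)\qquad\text{for every interval }I.
\]
Hence $V(x)=\sup_{y\le x}\int_y^x(G^2-C_0|S|)$ takes values in $[0,C_0]$. It is Lipschitz, and $V'\ge G^2-C_0|S|$ almost everywhere. The It\^o--Tanaka and occupation formulas, applied to a primitive of $V$, give
\[
\langle M\rangle(t_0+1)\le\tfrac54C_0|S|+\Xi,\qquad
\Xi=2\int_{X(t_0)}^{X(t_0+1)}V(x)\,dx-2\int_{t_0}^{t_0+1}V(X)\,dX.
\]
As $V$, $a$ and $b$ are bounded by universal constants, $P(\Xi>y)\le Ce^{-cy^2}$ with universal $C,c>0$.

On the event in $(ii)$, (\ref{mart}) shows that $M(t_0+1)\ge\lambda|S|/4$ for some choice of signs. Let $\lambda\ge\max(34,2C_0)$, and split according to whether $\langle M\rangle(t_0+1)\le2\lambda|S|$. The probability of the event is then at most
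\[
2^{|S|}\big(e^{-\lambda|S|/64}+Ce^{-c\lambda^2|S|^2}\big),
\]
which proves $(ii)$.
\end{proof}

\subsection{Failure of uniqueness below the exponent $1/2$}

For $j\ge4$ and $\gamma\in\{0,1\}$, define
\begin{equation}
\begin{array}{c}
\omega_j=5^{-j^2},\qquad k_j=5^{j^2+2j},\qquad\tau_j=\frac12\,5^{-j}\omega_j,\\[2mm]
\displaystyle R_j(\varphi)=\int_{-1-\gamma}^{-\gamma}\sin(k_j\varphi(s))\,ds,\qquad
w_j(\varphi)=\omega_j\,\chi\big(R_{j+1}(\varphi)/\tau_{j+1}\big).
\end{array}
\label{casc}
\end{equation}
Thus each scale copies the sign that it reads at the next finer scale. Let $\sigma^{(\gamma)}$ be the volatility (\ref{form}) with these data. It does not depend on $t$.

The $j$-th term of the sum in (\ref{form}) is bounded by $\omega_j$ and has Lipschitz constant at most $2\omega_jk_{j+1}/\tau_{j+1}$. Its $\beta$-H\"older constant is therefore at most
\[
2\omega_j(k_{j+1}/\tau_{j+1})^\beta=5^{-(1-2\beta)j^2+O(j)}.
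\]
This is summable if $\beta<\frac12$. So $\sigma^{(\gamma)}$ satisfies $(H_2)$ for every $\beta<\frac12$, with $L$ depending on $\beta$.

Along any continuous path, $|w_j'(t)|\le2\omega_j/\tau_{j+1}=4\cdot5^{3j+2}\le k_j$. For an integer $m\ge0$, let $G_j(m)$ be the event that $\sup_{[m,m+1]}|e_j|\le\tau_j/4$, where $e_j$ is started at $t_0=m$. Lemma \ref{read}$(i)$ with $\lambda=5^j/8$ shows that, for every solution,
\begin{equation}
P(G_j(m)^c)\le p_j:=2\exp(-25^j/4096),\qquad\sum_{j\ge4}jp_j<\tfrac1{10}. \label{pj}
\end{equation}

\begin{theorem}\label{nonunique}
For $\sigma=\sigma^{(0)}$ and $\varphi=0$, equation (\ref{F}) has two solutions with different laws. Moreover, for every $\alpha>0$ there is a driver satisfying $(H_3)$ for which (\ref{F})--(\ref{B}) has two solutions with different values of $Y(0)$.
\end{theorem}

\begin{proof}
Let $J>4$, and let $X$ be a solution starting from the constant segment $x_J=\pi/(2k_J)$. For $t\le1$,
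\[
R_j(X_t)=(1-t)\sin(k_jx_J)+\int_0^t\sin(k_jX(s))\,ds.
\]
Here $\sin(k_jx_J)\ge0$ for $j\le J$, and $\sin(k_Jx_J)=1$. We claim that on $\bigcap_jG_j(0)$,
\begin{equation}
w_j(t)=\omega_j\quad\text{for }\ 5^{-j}\le t\le\tfrac13,\quad 4\le j<J. \label{claim}
\end{equation}
For $j=J-1$ this holds because $R_J(X_t)\ge1-2t\ge\tau_J$. Suppose that it holds for $j+1$, and let $5^{-j}\le t\le\frac13$. Then
\[
R_{j+1}(X_t)\ge\frac12\int_0^tw_{j+1}a\,ds-\frac{\tau_{j+1}}4
\ge\frac12\,\omega_{j+1}5^{-j-1}\Big(4\cdot\frac56-\frac54\Big)-\frac{\tau_{j+1}}4\ge\tau_{j+1}.
\]
So (\ref{claim}) follows by downward induction.

The events $A_\pm=\{w_4(X_t)=\pm\omega_4\text{ for all }t\in[\frac15,\frac13]\}$ are closed and disjoint. By (\ref{pj}) and (\ref{claim}), $P(A_+)\ge\frac9{10}$. Letting $J\to\infty$ along a subsequence, we obtain $\Pi_+\in\mathcal S(0)$ with $\Pi_+(A_+)\ge\frac9{10}$. Starting from $-x_J$ reverses all the signs and gives $\Pi_-\in\mathcal S(0)$ with $\Pi_-(A_-)\ge\frac9{10}$. Hence $\Pi_+\ne\Pi_-$.

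Now put $f(t,\varphi)=1_{[1/5,1/3]}(t)\,w_4(\varphi)/\omega_4$ and $g=-\alpha y+f$. The map
\[
\Pi\mapsto E^\Pi\Big[\int_0^\infty e^{-\alpha t}f(t,X_t)\,dt\Big]
\]
is continuous and affine on $\mathcal S(0)$. It is positive at $\Pi_+$ and negative at $\Pi_-$. Its maximum and minimum are attained at extreme points, which have the representation property by Theorem \ref{JY}. Step 3 of the proof of Theorem \ref{main} solves (\ref{B}) under each of these two laws, and the two values of $Y(0)$ are this maximum and this minimum.
\end{proof}

\subsection{Permanent dependence on the initial value}

\begin{theorem}\label{memory}
There is a volatility $\sigma$, with $\frac56\le\sigma^2\le\frac54$, of each of the following two kinds:
\begin{description}
\item[$(a)$] $\sigma$ does not depend on $t$ and satisfies $(H_2)$ for every $\beta<\frac12$;
\item[$(b)$] $\sigma$ is $2$-periodic in $t$ and satisfies $(H_2)$ with $\beta=\frac12$;
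\end{description}
such that the equation $dX(t)=-\tanh X(t)\,dt+\sigma(t,X_t)\,dB(t)$ has these properties.
\begin{description}
\item[$(i)$] For every initial segment it has a strong solution, which is pathwise unique.

\item[$(ii)$] There are dense sets $D_+,D_-\subset\R$ and a Borel function $f(t,\varphi)$, bounded by $1$ and Lipschitz in $\varphi$ uniformly in $t$, such that for every constant initial segment $x\in D_\pm$,
\[
\liminf_{T\to\infty}\ \pm\frac1T\int_0^TE^x[f(t,X_t)]\,dt\ge\frac18.
\]

\item[$(iii)$] It has two solutions with random initial segments whose laws are different, and are stationary in case $(a)$ and $2$-periodic in case $(b)$.
\end{description}
\end{theorem}

By $(ii)$, the estimate (\ref{equi}) fails with any modulus of continuity on its right-hand side. For $g=-\alpha y+f$ we also get $\liminf_{\alpha\downarrow0}\pm\alpha Y(0)\ge\frac18$ on $D_\pm$.

Case $(b)$ uses the following result \cite[Section 2]{G}. We have encoded the finite alphabet by strings of signs. Unused strings may be identified with a fixed letter.

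\begin{theorem}[G\'acs]\label{gacs}
There exist an alphabet $\mathbb A=\{-1,1\}^q$, maps $\Gamma:\mathbb A^3\to\mathbb A$ and $\Phi:\mathbb A\to\{-1,1\}$, configurations $\eta^+,\eta^-\in\mathbb A^{\mathbb Z}$ and $\epsilon_*>0$ with the following property. Let $\eta(z,m)$, $z\in\mathbb Z$, $m\ge0$, be $\mathbb A$-valued random variables with $\eta(\cdot,0)=\eta^\pm$. Call $(z,m+1)$ a fault if
\[
\eta(z,m+1)\ne\Gamma\big(\eta(z-1,m),\eta(z,m),\eta(z+1,m)\big).
\]
Suppose that for every $m$ and every finite $S\subset\mathbb Z$, the conditional probability, given $\eta(\cdot,0),\dots,\eta(\cdot,m)$, that all points of $S\times\{m+1\}$ are faults is at most $\epsilon_*^{|S|}$. Then $P(\Phi(\eta(z,m))=\pm1)\ge\frac23$ for all $z,m$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{memory}]
\emph{Step 1: initial values.} For any sequence of signs $s_j$, the set
\begin{equation}
\{x\in\R:\ s_j\sin(k_jx)\ge\tfrac12\ \text{ for all sufficiently large }j\} \label{dense}
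\end{equation}
is dense. Indeed, every closed interval of length at least $8\pi/(3k_j)$ contains a closed interval of length $2\pi/(3k_j)$ on which $s_j\sin(k_jx)\ge\frac12$. Since $k_{j+1}\ge5k_j$, such intervals can be nested.

\emph{Step 2: property $(ii)$ in case $(a)$.} Take $\sigma=\sigma^{(1)}$ and $f=w_4/\omega_4$. Let $D_\pm$ be the set (\ref{dense}) with $s_j\equiv\pm1$. We treat $x\in D_+$; for $D_-$ all signs are reversed. Choose $J\ge4$ such that $\sin(k_jx)\ge\frac12$ for $j\ge J$.

For $m\ge-2$, let $E_j(m)$ be the event that
\[
\int_I\sin(k_jX(s))\,ds\ge\tfrac25\omega_j|I|-\tfrac12\tau_j\qquad\text{for every interval }I\subset[m,m+1].
\]
We have three implications.
\begin{itemize}
\item If $m\in\{-2,-1\}$ and $j\ge J$, then $E_j(m)$ holds.

\item If $m\ge0$ and both $E_{j+1}(m-2)$ and $E_{j+1}(m-1)$ hold, then $w_j=\omega_j$ on $[m,m+1]$. Indeed, $R_{j+1}(X_t)\ge\frac25\omega_{j+1}-\tau_{j+1}\ge\tau_{j+1}$ there.

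\item If $m\ge0$, $w_j=\omega_j$ on $[m,m+1]$ and $G_j(m)$ holds, then $E_j(m)$ holds, because $a\ge\frac56$.
\end{itemize}

Fix $m\ge2J$ and follow these implications backwards from the statement that $w_4=\omega_4$ on $[m,m+1]$. After $l$ steps we need events $E_{4+l}(m')$ with $m-2l\le m'\le m-l$. There are at most $l+1$ of them. Each branch ends on reaching $m'\in\{-2,-1\}$. This requires $l>m/2\ge J$, so the first implication applies there. By (\ref{pj}),
\[
P(w_4=\omega_4\text{ on }[m,m+1])\ge1-\sum_{l\ge1}(l+1)p_{4+l}\ge\tfrac9{10}.
\]
Hence $E^x[f(X_t)]\ge\frac45$ for all $t\ge2J$.

\emph{Step 3: the volatility in case $(b)$.} For $i\ge1$ put
\[
\omega_i=5^{-i-1},\qquad k_i=K5^i.
\]
The constants $K\ge1$ and $\nu,\kappa\in(0,1)$ will be chosen in Step 4. We group the indices $i$ into consecutive blocks of length $q$, and write $s^{[l]}$ for the $l$-th block of a sequence $s$. Extend $\Phi$ and the components of $\Gamma$ multilinearly to the solid cubes. The extensions are Lipschitz and bounded by $1$. Define a map $\mathcal T$ on $[-1,1]^{\mathbb N}$ by
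\[
(\mathcal Ts)^{[l]}=\Gamma(s^{[l+1]},s^{[l+2]},s^{[l+3]}).
\]

For a path $X$ and an integer $n\ge0$, put
\begin{align*}
R_i(n)&=\int_{2n-1}^{2n}\sin(k_iX(t))\,dt,&
\zeta_i(n)&=2^{i/2}\int_{2n+2^{-i}}^{2n+2^{1-i}}\big(dX(t)+\tanh X(t)\,dt\big),\\
U_i(n)&=\chi\big(4R_i(n)/\omega_i\big)+\nu\zeta_i(n),&
s_i(n)&=\operatorname{sign}U_i(n),\qquad\tilde s_i(n)=\chi\big(U_i(n)/\kappa\big).
\end{align*}
Here $\int dX$ is simply an increment of the path. We define
\[
w_i=0\ \text{ on }[2n,2n+1),\qquad w_i=\omega_i\,(\mathcal T\tilde s(n))_i\ \text{ on }[2n+1,2n+2).
\]
Likewise, we let $f=0$ on $[2n,2n+1)$ and $f=\Phi(\tilde s(n)^{[1]})$ on $[2n+1,2n+2)$. Since $\delta=3$, these are $2$-periodic Borel functions of $(t,X_t)$. Let $\sigma$ be given by (\ref{form}).

In the supremum norm, $\tilde s_i(n)$ has Lipschitz constant at most $(4k_i/\omega_i+3\cdot2^{i/2})/\kappa\le C25^i$. Also $(\mathcal Ts)_i$ depends on $3q$ coordinates, all of index at most $i+4q$. So $f$ is Lipschitz, and the $i$-th term in (\ref{form}) is bounded by $5^{-i}$ and is $C5^i$-Lipschitz. Since
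\[
\sum_{i\ge1}\min(5^{-i},5^ih)\le C\sqrt h,\qquad h>0,
\]
condition $(H_2)$ holds with $\beta=\frac12$.

\emph{Step 4: errors are sparse.} Choose $\epsilon_0\in(0,1)$ with $3\cdot2^{3q}\epsilon_0^{1/9}\le\epsilon_*$ and $2q\epsilon_0\le\frac1{12}$. Fix $n\ge0$, and let $\mathcal G_n$ be generated by $\F_{2n}$ and $s(n)$. Then $s(0),\dots,s(n)$ are $\mathcal G_n$-measurable and $\mathcal G_n\subset\F_{2n+1}$. With $e_i$ started at $t_0=2n+1$, consider three types of error at the index $i$:
\[
\text{(I)}\ \ |U_i(n)|<\kappa,\qquad\text{(II)}\ \ |e_i(2n+2)|\ge\omega_i/6,\qquad\text{(III)}\ \ |\zeta_i(n+1)|\ge1/\nu.
\]
We claim that the constants can be chosen so that, for each type and each finite set $S'$,
\begin{equation}
P(\text{this type of error occurs at every }i\in S'\mid\mathcal G_n)\le\epsilon_0^{|S'|}. \label{sparse}
\end{equation}

Since $\sigma=1$ on $[2n,2n+1)$, the $\zeta_i(n)$ are independent standard normal variables, independent of $\F_{2n}$. The same is true with $n+1$ in place of $n$. So (\ref{sparse}) holds for type (III) once $\nu$ is small.

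Given $\mathcal G_n$, the $U_i(n)$ are independent. Each is a normal variable with mean in $[-1,1]$ and variance $\nu^2$, conditioned on its sign. Its density is therefore bounded by a constant depending only on $\nu$. So (\ref{sparse}) holds for type (I) once $\kappa$ is small.

Finally, $k_i\omega_i/6=K/30$. By Lemma \ref{read}$(ii)$, (\ref{sparse}) holds for type (II) once $K$ is large.

Suppose that there is no error of type (I) in the blocks $l+1,l+2,l+3$, and none of type (II) or (III) in the block $l$. Let $i$ belong to the block $l$ and put $\varsigma=(\mathcal Ts(n))_i\in\{-1,1\}$. Then $w_i=\varsigma\omega_i$ on $[2n+1,2n+2)$, and so
\[
\varsigma R_i(n+1)\ge\tfrac5{12}\omega_i-\tfrac16\omega_i=\tfrac14\omega_i.
\]
Thus $U_i(n+1)=\varsigma+\nu\zeta_i(n+1)$ has sign $\varsigma$. In other words, $s(n+1)^{[l]}=(\mathcal Ts(n))^{[l]}$.

If this equality fails for all $l$ in a nonempty finite set $S$, then one type of error accounts for at least $|S|/3$ of the failures. Each error accounts for at most three blocks. So this type occurs at $|S|/9$ indices or more, within a fixed set of at most $3q|S|$ indices. By (\ref{sparse}),
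\begin{equation}
P\big(s(n+1)^{[l]}\ne(\mathcal Ts(n))^{[l]}\text{ for all }l\in S\mid\mathcal G_n\big)\le3\cdot2^{3q|S|}\epsilon_0^{|S|/9}\le\epsilon_*^{|S|}. \label{faults}
\end{equation}

\emph{Step 5: property $(ii)$ in case $(b)$.} Let $D_\pm$ be the set (\ref{dense}) for the sequence of signs whose $l$-th block is $\Gamma(\eta^\pm(l+1),\eta^\pm(l+2),\eta^\pm(l+3))$. Let $x\in D_\pm$, and choose $J$ such that the inequalities in (\ref{dense}) hold in all blocks $l\ge J$. Define $\eta(\cdot,0)=\eta^\pm$ and
\[
\eta(l+2n+2,\,n+1)=s(n)^{[l]}\qquad\text{for }n\ge0,\ l\ge1,\ l+n\ge J.
\]
At all other points, define $\eta$ recursively by the rule $\Gamma$, without faults.

We have $R_i(0)=\sin(k_ix)$. So a fault at time $1$ requires $|\zeta_i(0)|\ge1/\nu$ for some $i$ in the corresponding block. These events are independent for different blocks and have probability at most $q\epsilon_0\le\epsilon_*$.

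For $n\ge1$, the three predecessors of the point labelled $(l,n)$ are those labelled $(l+1,n-1)$, $(l+2,n-1)$ and $(l+3,n-1)$. They lie in the same region. So faults at later times are controlled by (\ref{faults}), and Theorem \ref{gacs} applies. It gives
\[
P\big(\Phi(s(n)^{[1]})=\pm1\big)\ge\tfrac23\qquad\text{for }n\ge J.
\]
Moreover, $\tilde s(n)^{[1]}=s(n)^{[1]}$ except with probability at most $q\epsilon_0$. Hence
\[
\pm E^x[f(t,X_t)]\ge\tfrac13-2q\epsilon_0\ge\tfrac14\qquad\text{for }t\in[2n+1,2n+2),\ n\ge J,
\]
which proves $(ii)$.

\emph{Step 6: properties $(i)$ and $(iii)$.} In both cases, the values of the $w_j$ on $[m,m+1)$ are determined by the path up to the integer time $m$. Also $\sum_j\omega_jk_j^{1/2}<\infty$. So on each such interval we have a scalar equation with a Lipschitz drift and a volatility which is $\frac12$-H\"older in the present state. The Yamada--Watanabe criterion \cite{YW} gives pathwise uniqueness, by induction on $m$. Together with weak existence, this proves $(i)$.

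Since $a\le\frac54$, the drift of $\cosh(X/2)$ is at most $C-c\cosh(X/2)$ for some $C,c>0$. So $\sup_tE^x[\cosh(X(t)/2)]<\infty$. As the coefficients are bounded, the laws of the shifted paths $X(t+\cdot)$ are tight. Form their Ces\`aro averages, over real $t$ in case $(a)$ and over even integers in case $(b)$. Every limit point solves the martingale problem and is stationary, respectively $2$-periodic. The functional $\frac12\int_0^2f(t,X_t)dt$ is bounded and continuous. By $(ii)$, its mean under a limit point is at least $\frac18$ if $x\in D_+$, and at most $-\frac18$ if $x\in D_-$. This proves $(iii)$.
\end{proof}

\section{Application to feedback control with recursive utility}

\subsection{A general class of feedback controls}

Let $\mathcal U$ be a compact convex subset of a Euclidean space. Let $\mathcal H(t,\varphi,u)$ be Borel, continuous in $u$ and $L$-Lipschitz in $\varphi$. Suppose that $\mathcal H+c_0|u|^2$ is concave in $u$ for some $c_0>0$. Then $\mathcal H(t,\varphi,\cdot)$ has a unique maximizer $u^*(t,\varphi)$, which is Borel.

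\begin{corollary}
Let the Borel coefficients $b(t,\varphi,u)$, $\sigma(t,\varphi,u)$ and $g(t,\varphi,y,z,u)$ satisfy $(H_1)$ and $(H_3)$ uniformly in $u$, and let $\sigma$ be Lipschitz in $(\varphi,u)$ uniformly in $t$. Then the system controlled by the feedback $u^*$ has a solution for every initial segment, and it is unique in law.
\end{corollary}

\begin{proof}
Put $u=u^*(t,\varphi)$ and $v=u^*(t,\psi)$. By strong concavity,
\[
2c_0|u-v|^2\le\mathcal H(t,\varphi,u)-\mathcal H(t,\varphi,v)+\mathcal H(t,\psi,v)-\mathcal H(t,\psi,u)\le2L\|\varphi-\psi\|.
\]
So the closed-loop volatility, which is bounded, is $\frac12$-H\"older. Now apply Theorem \ref{main}.
\end{proof}

In a given control problem the Hamiltonian contains derivatives of the value function, so its Lipschitz continuity has to be checked separately.

\subsection{An optimal trajectory which never forgets its initial value}

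Let $\mathcal U=[\frac12,2]$, and let $\mathcal A$ be the set of $\mathcal U$-valued processes which are progressive for the augmented filtration of a given scalar Brownian motion. We want to maximize $J(u)=Y(0)$ over $u\in\mathcal A$, where $Y$ is bounded and
\begin{equation}
\left\{
\begin{array}{l}
dX(t)=-\tanh X(t)\,dt+u(t)\,dB(t),\qquad X_0=\varphi,\\[1mm]
dY(t)=\big(\alpha Y(t)+c(t,X_t,u(t))\big)\,dt+Z(t)\,dB(t).
\end{array}
\right. \label{ctrl}
\end{equation}

\begin{theorem}
Let $\delta=3$. There is a bounded Borel cost $c$, which is $2$-periodic in $t$, Lipschitz in $(\varphi,u)$ and such that $c-u^2$ is convex in $u$, with the following property. For every $\alpha>0$ and every $\varphi$, problem (\ref{ctrl}) has exactly one optimal control, up to null sets. The optimal trajectories satisfy conclusion $(ii)$ of Theorem \ref{memory}.
\end{theorem}

\begin{proof}
Let $\sigma$ be the volatility of Theorem \ref{memory}$(b)$, and let $L$ be its $\frac12$-H\"older constant. It takes values in $\mathcal U$. Define
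\[
c(t,\varphi,u)=\sup_{\psi\in\C}\big\{(u-\sigma(t,\psi))^2-L^2\|\varphi-\psi\|\big\}.
\]
This function is bounded, Borel, periodic, and Lipschitz in $(\varphi,u)$. The function $c-u^2$ is a supremum of affine functions of $u$, so it is convex.

Taking $\psi=\varphi$ gives $c\ge(u-\sigma(t,\varphi))^2$, while $(H_2)$ gives $c(t,\varphi,\sigma(t,\varphi))=0$. Hence
\[
J(u)=-E\Big[\int_0^\infty e^{-\alpha t}c(t,X_t,u(t))\,dt\Big]\le0,
\]
with equality if and only if $u(t)=\sigma(t,X_t)$ almost everywhere. By Theorem \ref{memory}$(i)$, exactly one control in $\mathcal A$ has this property. Its trajectory is the solution studied in that theorem.
\end{proof}

The formula for $c$ works for any $\frac12$-H\"older feedback with values in a compact interval. Together with Section 5.1, this proves the description of such feedbacks stated in the Introduction.

\end{document}
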